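# Markets That Force Complex Dynamics on All Responsive Autobidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known examples of cycles and chaos in autobidding are tied to particular update rules, which leaves open whether better algorithms avoid them. We show that the market alone can dictate the dynamics. Call an autobidder *responsive* if, up to a small tolerance, it never moves its multiplier against the sign of its return-over-spend slack and never leaves a slack of one sign uncorrected forever. Speed, memory, randomization and coordination are unrestricted. For every continuous self-map $F$ of a $d$-dimensional box of multipliers and every $\varepsilon>0$, we construct a second-price market with reserve prices and $4d+4$ bidders, together with a positive tolerance, in which every responsive trajectory either stalls or iterates $F$ forever with error at most $\varepsilon$ per round. From an open set of initial profiles it cannot stall. Consequently, one eight-bidder market is topologically chaotic under all responsive algorithms that depend continuously on the initial profile. In one four-bidder market, from an open set of initial profiles, responsive algorithms always leave some bidder with linear regret or linear constraint violation. Finally, we give an explicit four-bidder market whose unique equilibrium is unstable under all smooth, time-invariant, finite-dimensional controllers, responsive or not, that observe their own auctions and meet their target with local exponential stability against frozen rivals.

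## 1 Introduction

An autobidder maximizes an advertiser's value subject to a return-over-spend (ROS) constraint, usually by scaling all of her bids with one multiplier (Aggarwal et al., 2019). Paes Leme et al. (2024) studied the dynamics in which each multiplier changes at a rate equal to the slack of its constraint. They proved that bounded orbits converge with two bidders, observed cycles with three, and showed that larger markets simulate linear systems and boolean circuits. Anagnostides et al. (2026) extended the simulation to a class of nonlinear systems that includes Chua's chaotic circuit.

These results concern one update rule, and Paes Leme et al. ask what happens under a broader class. The answer determines where a remedy should be sought. If complex behavior comes from a naive controller, a platform can remove it by tuning its autobidders. If it comes from the market, tuning will not help.

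**An algorithm-independent viewpoint.** We fix no update rule. We assume only that an autobidder does not appreciably lower its multiplier while it has slack, does not appreciably raise it while in violation, and does not remain in either state forever. We call such autobidders *responsive*. The class contains continuous-time mirror descent at arbitrary rates, stochastic gradient updates with small decreasing steps, and PID controllers with small proportional and derivative terms. Bidders may use different algorithms, pause for arbitrarily long, or be scheduled by a platform that knows the entire market.

**Our Results and Techniques.** Our main result (Theorem 3.1) is that a market can impose any prescribed dynamics on this whole class at once. Given a continuous map $F$ in $d$ variables and an accuracy $\varepsilon$, we build a market with $4d+4$ bidders in which two multipliers act as a clock. Unless the clock stalls in a tiny rectangle, it rotates forever, and each rotation applies $F$ to the first $d$ multipliers up to error $\varepsilon$. Stalling is impossible from an open set of initial profiles. The tolerance allowed in "appreciably" is positive but depends on $F$ and $\varepsilon$. The market uses reserve prices, which two suitably initialized extra bidders can replace.

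Section 4 draws two consequences.

- **Chaos.** In a single eight-bidder market, all responsive algorithms that depend continuously on the initial profile realize every infinite sequence of high and low rounds. Every Lipschitz update rule that follows the sign of the slack has positive topological entropy there.
- **Regret.** In a single four-bidder market, from an open set of initial profiles, no responsive algorithms give all bidders sublinear regret and sublinear violation. No complexity assumption is needed.

The difficulty is that the market controls only the direction in which a bidder moves. Earlier gadgets rely on exact rates, or on auxiliary bidders who react faster than everyone else. We instead couple bidders in pairs whose members can advance only by taking turns. This lets a market prescribe an arbitrary pattern of directions. We then design a pattern that works as a self-timed computer, whose clock waits until each operation has finished.

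Controllers with strong derivative action need not be responsive. Section 5 treats smooth time-invariant controllers of this kind. It gives an explicit market whose unique equilibrium they cannot stabilize, provided each controller sees only its own auctions and works correctly against frozen rivals.

### 1.1 Other Related Work

**Autobidding dynamics.** Computing an autobidding equilibrium is PPAD-hard (Li and Tang, 2024). Yang et al. (2026) show that fluctuating multipliers cause regret. They deduce that, unless PPAD has randomized polynomial-time algorithms, no efficient dynamics gives every bidder low regret in large markets over polynomial horizons. Our regret bound uses their link between fluctuation and regret. It restricts the algorithms, but it is unconditional and holds in one fixed market at every horizon. Afiouni and Kroer (2026) give market conditions under which pacing dynamics converge. We borrow from Anagnostides et al. (2026) the use of a continuum of reserve prices to shape a bidder's slack.

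**Learning in games.** Hart and Mas-Colell (2003) and Milionis et al. (2023) prove non-convergence theorems for broad classes of game dynamics. Shamma and Arslan (2005) evade the first of these by derivative action, and Toonsi and Shamma (2025) show that some equilibria can be learned only with internally unstable dynamics. The sign argument in Section 5 is of that kind, and in control theory it goes back to Niederlinski (1971). What we add there is a market in which it applies to the only equilibrium. In finite games, sets of profiles that no best-response move leaves are known as sink equilibria (Goemans et al., 2005), and they can encode computation (Fabrikant and Papadimitriou, 2008).

**Simulation.** Smale (1976) embedded arbitrary flows in competitive systems with prescribed rates. Iterating a map with two registers and a clock follows Branicky (1995). Waiting for a completion signal is the principle behind the speed-independent circuits of Muller and Bartky (1959).

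## 2 Setting: Responsive ROS Systems

**Auction.** A *market* with $n$ bidders is a finite measure on items with bounded support. An item has a reserve price $r\ge0$ and values $v_1,\dots,v_n\ge 0$. Bidder $i$ bids $m_iv_i$. The highest bid wins if it meets the reserve, and the winner $i$ pays $\max(r,\max_{k\ne i}m_kv_k)$.

**ROS objective.** Targets are normalized to one. Let $V_i(m)$ be the total value won by bidder $i$. Her *slack* $U_i(m)$ is $V_i(m)$ minus her total payment, and she maximizes $V_i$ subject to $U_i\ge0$. An *equilibrium* is a zero of $U$. The rule of Paes Leme et al. is
$$\dot m_i=U_i(m).\tag{1}$$

Fix any range $1<a<b$ and let $B=[a,b]^n$. A market is *inward* if $U$ is continuous on $B$, $U_i>0$ when $m_i=a$, and $U_i<0$ when $m_i=b$. Then (1) leaves $B$ invariant. All norms are maximum norms.

**Responsive autobidders.** A *trajectory* is any continuous path $m:[0,\infty)\to B$. Discrete-time algorithms are interpolated linearly.

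**Definition 2.1.** Bidder $i$ is *$\tau$-responsive* along a trajectory if the following hold.

- **(R1)** If $U_i\ge\tau$ throughout $[s,t]$, then $m_i(t)\ge m_i(s)-\tau$. If $U_i\le-\tau$ throughout $[s,t]$, then $m_i(t)\le m_i(s)+\tau$.
- **(R2)** There is no time after which $U_i\ge\tau$ forever, and none after which $U_i\le-\tau$ forever.

The trajectory is $\tau$-responsive if every bidder is.

Condition (R2) holds whenever the time-averaged slack tends to zero. The next lemma is proved in Appendix A. In it, $\operatorname{clip}$ denotes projection onto $[a,b]$.

**Lemma 2.2.** Fix an inward market and $\tau>0$. Let $\gamma(t)\ge0$ be any locally integrable rate, possibly history-dependent, with $\int_0^\infty\gamma=\infty$.

1. The rule $\dot m_i=\gamma(t)\,g(U_i)$ is $\tau$-responsive for every strictly increasing $g$ with $g(0)=0$.
2. The rule $m_i=\operatorname{clip}(I+o)$, where $\dot I=\gamma(t)U_i$ and $o(t)$ is any continuous correction with $|o|\le\tau/2$, is $\tau$-responsive.
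3. Let $m_i(t+1)=\operatorname{clip}\big(m_i(t)+\gamma_t(U_i(m(t))+\zeta_t)\big)$, where the $\zeta_t$ are uniformly bounded martingale differences. Suppose the steps $\gamma_t$ are deterministic and nonincreasing, $\sum\gamma_t=\infty$, and $\gamma_t\log t\to0$. Then almost surely the bidder is $\tau$-responsive from some time on. If all steps are scaled by a small enough constant, she is $\tau$-responsive from time $0$ with probability arbitrarily close to one.

Part 1 includes (1), its logarithmic and power variants, and continuous-time mirror descent. In part 2, $o$ may hold the proportional and derivative terms of a PID controller.

## 3 Simulating Arbitrary Dynamical Systems

Since bidders choose their own speeds, time has to be read from the market. Let $m^\circ=\sqrt{(a^2+b^2)/2}$, and call the pair $(m_{n-1},m_n)$ the *clock*. While the clock avoids $(m^\circ,m^\circ)$, let $\vartheta(t)$ be a continuous choice of its polar angle around that point. *Round $k$* is the set of times at which $|\vartheta(t)-2\pi k|\le\pi/2$. Write $m_{[d]}=(m_1,\dots,m_d)$.

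**Theorem 3.1.** Let $d\ge0$, let $F:[a,b]^d\to[a,b]^d$ be continuous, and let $\varepsilon>0$. There are an inward market with $n=4d+4$ bidders and Lipschitz slack, a tolerance $\tau>0$, and a closed rectangle $D$ of diameter at most $\varepsilon$ with $(m^\circ,m^\circ)$ in its interior, such that every $\tau$-responsive trajectory does one of the following from some time on.

- **Stall.** The clock stays in the interior of $D$, and no multiplier varies by more than $\varepsilon$.
- **Run.** The clock stays outside $D$, and $\vartheta(t)\to\infty$. For all $k$, all $s,s'$ in round $k$ and all $t$ in round $k+1$,
$$\|m_{[d]}(s)-m_{[d]}(s')\|\le\varepsilon,\qquad \|m_{[d]}(t)-F(m_{[d]}(s))\|\le\varepsilon.\tag{2}$$

Moreover, there is a relatively open set $\Omega\subset B$ from which every $\tau$-responsive trajectory runs from time $0$, with time $0$ in round $0$. The set $\Omega$ contains a continuous family of profiles $m^\xi$, $\xi\in[a,b]^d$, with $m^\xi_{[d]}=\xi$ and a common clock position.

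The first alternative cannot be removed, because an inward market has an equilibrium and staying there is responsive. The map $F$ may be, for example, the time-one map of the Lorenz system clipped to a box.

The proof has two steps. We first simulate $F$ by a system that prescribes only directions of motion. We then realize every such system by a market.

### 3.1 Self-timed sign patterns

A *sign pattern* on $[-1,1]^N$ consists of two disjoint closed sets $\mathrm{Up}_j$ and $\mathrm{Down}_j$ for each coordinate $j$. We require that $\mathrm{Up}_j$ miss the face $z_j=1$ and that $\mathrm{Down}_j$ miss the face $z_j=-1$. On these sets we say that $z_j$ is *pushed up* or *pushed down*. A continuous path $z(t)$ *$\sigma$-obeys* the pattern if the following hold.

- **(S1)** Over any time interval spent in $\mathrm{Up}_j$, the coordinate $z_j$ drops by at most $\sigma$. Over any interval spent in $\mathrm{Down}_j$, it rises by at most $\sigma$.
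- **(S2)** The path does not stay forever in any one set $\mathrm{Up}_j$ or $\mathrm{Down}_j$.

By (S1), a coordinate cannot cross a strip wider than $\sigma$ against the direction in which it is being pushed.

**Lemma 3.2.** Let $F:[-1,1]^d\to[-1,1]^d$ be continuous and let $0<\varepsilon\le1$. There are $\eta\in(0,\varepsilon/7)$ and a sign pattern in coordinates $(X,Y,p,q)\in[-1,1]^{2d+2}$ such that every path that $(\eta/2)$-obeys it satisfies the following.

1. If $\|(p,q)\|<3\eta$ at all times, no coordinate varies by more than $6\eta$.
2. Otherwise, from some time on, $\|(p,q)\|>4\eta$, the polar angle $\vartheta$ of $(p,q)$ tends to infinity, and (2) holds with $X$ in place of $m_{[d]}$.

If $p(0)>5\eta$ and $q(0)<0$, the second conclusion holds from time $0$, with $\vartheta(0)\in(-\pi/2,0)$.

*Proof.* Put $\beta=\varepsilon/18$. Choose $\eta<\beta/7$ so that $\|X-X'\|\le6\eta$ implies $\|F(X)-F(X')\|\le\beta$.

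*Frames and jobs.* Define four rotated frames, indexed modulo 4, by
$$(u_0,w_0)=(p,q),\qquad (u_{k+1},w_{k+1})=(w_k,-u_k).$$
The job of frame 0 is to move the register $Y$ to the target $F(X)$. The job of frame 2 is to move the register $X$ to the target $Y$. The errors are
$$E_0=\|Y-F(X)\|,\qquad E_2=\|X-Y\|,\qquad E_1=E_3=0.$$
The *window* of frame $k$ is the open set $\{u_k>5\eta,\ |w_k|<4\eta\}$.

*Clock rules.* In each frame $k$:

- **(C1)** $u_k$ is pushed up if $2\eta\le u_k\le7\eta$ and $w_k\le5\eta$.
- **(C2)** $w_k$ is pushed up if $u_k\ge6\eta$, $w_k\le7\eta$, and at least one of $w_k\le-\eta$, $w_k\ge2\eta$, $E_k\le4\beta$ holds.
- **(C3)** $w_k$ is pushed down if $u_k\ge4\eta$, $0\le w_k\le\eta$ and $E_k\ge5\beta$.

Rule (C3) is a gate that stays shut while the job is unfinished.

*Register rules.* For integers $l$, call $[4l\eta,(4l+1)\eta]$ a *floor* and $[(4l+2)\eta,(4l+3)\eta]$ a *ceiling*, keeping only those inside $(-1,1)$. Let $R$ be a coordinate of the register moved by frame $k\in\{0,2\}$, and let $R^*$ be the corresponding coordinate of its target.

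- **(M1)** $R$ is pushed up on floors, unless the clock is in the window of frame $k$ and $R>R^*$. It is pushed down on ceilings, unless the clock is in that window and $R<R^*$.
- **(M2)** If $u_k\ge6\eta$ and $|w_k|\le3\eta$, then $R$ is pushed up when $R\le R^*-\beta$ and down when $R\ge R^*+\beta$.

All these sets are closed and miss the required faces. The register rules do not conflict, since (M2) opposes a floor or ceiling only where (M1) has switched it off. For the clock it suffices by symmetry to check $q$, which is pushed only in the following regions.

| Rule | Up | Down |
|---|---|---|
| (C1) | $q\ge2\eta,\ p\ge-5\eta$ | $q\le-2\eta,\ p\le5\eta$ |
| (C2) | $p\ge6\eta$ | $p\le-6\eta$ |
| (C3) | $p\le-4\eta,\ -\eta\le q\le0$ | $p\ge4\eta,\ 0\le q\le\eta$ |

Opposite regions overlap only for (C2) and (C3) of the same frame, where the conditions on $E_k$ are incompatible. So the rules define a sign pattern. Fix a path that $(\eta/2)$-obeys it.

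*Holding.* Every subinterval of $[-1,1]$ of length $6\eta$ contains a floor and a ceiling. So while the clock avoids a register's window, each coordinate of that register varies by less than $6\eta$. We then say that the register is *held*. This proves part 1.

*Copying.* Let $k$ be even, and consider a time interval on which $u_k>0$. The window of frame $k+2$ is not visited, so the register that determines the target is held. Hence $R^*$ stays within $\beta$ of its initial value $R_0$. All floors below $R_0-\beta$ and all ceilings above $R_0+\beta$ are therefore active throughout the interval. For any $\Delta\ge\beta$, it follows that
$$\text{once }|R-R_0|\le\Delta,\text{ we have }|R-R_0|\le\Delta+\beta\text{ for the rest of the interval.}\tag{3}$$

*Progress.* We claim that the path cannot satisfy $u_k\ge2\eta$ and $w_k\le5\eta$ forever. Suppose it does. By (C1) and (S2), $u_k$ exceeds $7\eta$ at some time, and afterwards it stays above $6\eta$.

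From then on, $w_k$ is pushed up whenever $w_k\le-\eta$ or $w_k\ge2\eta$. If $w_k$ reached $3\eta$, it would stay above $2\eta$ and be pushed up forever, contrary to (S2). So $w_k<3\eta$. By (S2), $w_k$ also exceeds $-\eta$ at some time, and afterwards it stays above $-2\eta$.

If $k$ is even, (M2) now applies forever. It pushes $R$ towards $R_0$ whenever $|R-R_0|\ge2\beta$. By (S2) and continuity, $R$ comes within $2\beta$ of $R_0$, and by (3) it stays within $3\beta$. Thus $E_k\le4\beta$ from some time on, which also holds trivially for odd $k$. Then (C2) pushes $w_k$ up forever, a contradiction.

*Phases.* A *phase in frame $k$* begins at a time when $u_k\ge5\eta$ and $w_k<0$, and ends at the next time when $w_k=5\eta$. During the phase, (C1) keeps $u_k>4\eta$, so by the claim the phase does end. At that moment $u_{k+1}=5\eta$ and $w_{k+1}<0$, so a phase in frame $k+1$ begins. Phases do not accumulate in finite time, since the clock moves by at least $5\eta$ in each.

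Suppose $\|(p,q)\|\ge3\eta$ at some time. Then some frame has $u_k\ge3\eta$ and $w_k<5\eta$: take a frame with $u_k\ge3\eta$, and pass to the next frame if $w_k\ge5\eta$. Rule (C1) keeps $u_k>2\eta$ until $w_k$ reaches $5\eta$, which happens by the claim, and then a phase begins.

So from some time on the path consists of consecutive phases $0,1,2,\dots$, where phase $k$ uses frame $k$ and starts at a time $T_k$. If $p(0)>5\eta$ and $q(0)<0$, we may take $T_0=0$. In phase $k$ we have $u_k>0$, and hence $|\vartheta-k\pi/2|<\pi/2$. In particular $\vartheta\to\infty$.

*Accuracy.* In an even phase, $w_k$ crosses $[0,\eta]$ upwards. By (C3), $E_k<5\beta$ at some moment of the phase. At that moment every coordinate satisfies $|R-R_0|\le6\beta$, so by (3) it ends the phase within $7\beta$ of $R_0$.

Let $\xi=X(T_{4k})$. Then $Y$ is within $7\beta$ of $F(\xi)$ at time $T_{4k+1}$ and, being held, within $8\beta$ at time $T_{4k+2}$. Hence $X$ is within $15\beta$ of $F(\xi)$ at time $T_{4k+3}$.

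Round $k$ is contained in phases $4k-1$, $4k$ and $4k+1$, throughout which $X$ is held. This gives the first inequality in (2). It also gives $\|F(X(s))-F(\xi)\|\le\beta$ for $s$ in round $k$, and $\|X(t)-X(T_{4k+3})\|\le\beta$ for $t$ in round $k+1$. The total error is at most $17\beta<\varepsilon$. ∎

### 3.2 From sign patterns to ROS systems

Normalize multipliers by the increasing bijection
$$\chi:[a,b]\to[-1,1],\qquad \chi(m)=\frac{2m^2-a^2-b^2}{b^2-a^2},$$
which sends $m^\circ$ to $0$. Each coordinate $j$ is represented by a bidder $j$ and a partner $\bar\jmath$. Put
$$z_j=\chi(m_j),\qquad y_j=-\chi(m_{\bar\jmath}),\qquad e_j=z_j-y_j.$$
A profile is *balanced* if all the gaps $e_j$ vanish. Balanced profiles are parametrized by $z\in[-1,1]^N$.

We use three gadgets. On $B$, each affects the slack of only one bidder $i$.

- *Prices.* Call $\max(r,\max_{k\ne i}v_km_k)$ a *price function*. Give bidder $i$ a value for the corresponding item that exceeds every possible price. She always wins it, which adds a constant minus the price function to $U_i$.
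- *Constants.* An item valued only by $i$, at $1$, adds a positive constant if its reserve is $0$ and a negative constant if its reserve is $(1+a)/2$.
- *Inventory.* Let $\varphi$ be increasing and Lipschitz. Items valued only by $i$, at $1$, with reserves $r\in[a,b]$ of density $\varphi'(r)/(r-1)$, add $\varphi(a)-\varphi(m_i)$.

So, independently for each bidder, we can realize any slack of the form
$$U_i(m)=\text{const}-P_i(m_{-i})-\varphi_i(m_i),\tag{4}$$
where $P_i$ is a finite nonnegative combination of price functions. These slacks are monotone, but on balanced profiles the partners make both signs of every interaction available. The following lemma is proved in Appendix B.

**Lemma 3.3.** For every bidder $i$, every continuous function on the balanced profiles is a uniform limit of functions $h(\chi(m_i))-P(m_{-i})$, where $h$ is a polynomial and $P$ is a finite nonnegative combination of price functions.

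**Lemma 3.4.** For every sign pattern on $[-1,1]^N$ and every $\sigma>0$, there are $\tau,\kappa>0$ and an inward market of the form (4) with $2N$ bidders such that the following holds. Along every $\tau$-responsive trajectory, from some time $t_0$ on, $z$ $\sigma$-obeys the pattern and $\|e\|\le\sigma$. If $\|e(0)\|<\kappa$, we may take $t_0=0$.

*Proof. Construction.* Choose a continuous function $g_j$ equal to $2$ on $\mathrm{Up}_j$ and to $-2$ on $\mathrm{Down}_j$. Lemma 3.3 gives functions $G_j$ and $G_{\bar\jmath}$, of the stated form for bidders $j$ and $\bar\jmath$, that are within $1/2$ of $g_j$ and $-g_j$ on balanced profiles.

Choose $\nu\in(0,1)$ so that $z_j\le1-\nu$ on $\mathrm{Up}_j$ and $z_j\ge-1+\nu$ on $\mathrm{Down}_j$, for all $j$. Let $W$ be an odd, nondecreasing Lipschitz function that vanishes on $[-1+\nu,1-\nu]$ and has $W(1)>\max_{i}\max_B|G_i|$. Replace each $G_i$ by $G_i-W(\chi(m_i))$. Now $G_i>0$ when $m_i=a$, and $G_i<0$ when $m_i=b$. On balanced profiles in $\mathrm{Up}_j$ we still have $G_j\ge3/2$ and $G_{\bar\jmath}\le-3/2$, and symmetrically on $\mathrm{Down}_j$.

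Let $C=\max_i\max_B|G_i|$. For small $\delta>0$ define the ideal slacks
$$U_j^*=-e_j+\delta G_j,\qquad U^*_{\bar\jmath}=-e_j+\delta G_{\bar\jmath}.$$
They are inward. Choose $\delta$ so small that $(C+3)\delta\le\sigma$ and each $U_i^*$ is strictly decreasing in $m_i$. By uniform continuity we may also require that, whenever $\|e\|\le(C+2)\delta$,
$$z\in\mathrm{Up}_j\quad\Longrightarrow\quad U_j^*\ge\delta-e_j\ \text{ and }\ U^*_{\bar\jmath}\le-\delta-e_j,\tag{5}$$
and symmetrically for $\mathrm{Down}_j$.

Each $U_i^*$ has the form (4), apart from a negative multiple of the partner's squared multiplier. If $\Pr[v>t]=t^{-2}$ for $t\ge1$, then $\mathbb E\max(b,mv)=b+m^2/b$ on $[a,b]$. So this term can be approximated uniformly using price functions and constants. Hence for every small $\tau$ there is an inward market of the form (4) with $\|U-U^*\|\le\tau$ on $B$.

Put $\lambda=\delta/100$, and take $\tau$ with $2\tau\le\lambda$ and $\operatorname{Lip}(\chi)\,\tau\le\lambda$. A $\tau$-responsive trajectory then satisfies (R1) and (R2) for $U^*$ and the normalized multipliers, with tolerance $\lambda$.

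*Pairs settle.* Let $\kappa=(C+1)\delta$. While $e_j\ge\kappa$, both bidders of pair $j$ have ideal slack at most $-\lambda$. By (R2) this cannot last forever, and by (R1) the gap grows by at most $2\lambda$ during any such period. The case $e_j\le-\kappa$ is symmetric. So $\|e\|\le(C+2)\delta$ from some time $t_0$ on, with $t_0=0$ if $\|e(0)\|<\kappa$.

We now work after $t_0$, on a time interval spent in $\mathrm{Up}_j$. The case of $\mathrm{Down}_j$ is symmetric. By (5) and (R1):

$(*)$ Neither of $z_j,y_j$ can drop by more than $\lambda$ over a period in which it exceeds the other by at most $\delta/2$.

*Property (S1).* Let $\mu=\min(z_j,y_j)$, and let $\mu_0$ be its value at the start of the interval. We claim that $\mu>\mu_0-2\lambda$ throughout. Otherwise consider the first time at which one of the two, say $z_j$, equals $\mu_0-2\lambda$. Since the last time that $z_j$ equalled $\mu_0$, we have had $z_j\le\mu_0\le y_j+2\lambda$. This contradicts $(*)$. Hence $z_j$ drops by at most $(C+2)\delta+2\lambda\le\sigma$.

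*Property (S2).* Suppose that $z$ stays in $\mathrm{Up}_j$ forever, and let $L=\limsup\mu$. By the claim just proved, $L-3\lambda\le\mu\le L+\lambda$ from some time on. By (R2) for bidder $j$ and (5), at some later time $z_j>y_j+\delta/2$, and so $z_j>L+3\lambda$. By (R2) for her partner, at a still later time $y_j>z_j$, and so $z_j\le L+\lambda$. In between, $z_j$ descends through $[L+\lambda,L+3\lambda]$ while $z_j\le y_j+6\lambda$. This contradicts $(*)$. ∎

*Proof of Theorem 3.1.* The map $\chi$ is bi-Lipschitz and preserves the quadrants around the clock's center, so it preserves rounds. After conjugating $F$ and shrinking $\varepsilon$, we may therefore work in normalized coordinates.

Apply Lemma 3.2, and then Lemma 3.4 with $N=2d+2$ and $\sigma=\eta/2$. Number the bidders so that those representing $X$ come first and those representing $p,q$ come last. Take $D=\{\|(p,q)\|\le3\eta\}$. The two parts of Lemma 3.2, applied from time $t_0$, give the two alternatives. In the first, each partner varies by at most $6\eta+2\sigma<\varepsilon$. Finally, set
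$$\Omega=\{\|e\|<\kappa,\ p>5\eta,\ q<0\},$$
and let $m^\xi$ be the balanced profile with $X=\xi$, $Y=0$ and $(p,q)=(6\eta,-\eta)$. ∎

### 3.3 Robustness of the reduction

If $\|U'-U\|\le\tau/2$ on $B$, then a trajectory that is $(\tau/2)$-responsive for $U'$ is $\tau$-responsive for $U$. The conclusions about stalling and running therefore hold in all nearby markets. These include markets with finitely many items, obtained by discretizing the inventory. Reserves can also be removed, as shown in Appendix C.

**Proposition 3.5.** With two additional bidders whose multipliers start close enough to $2$, and with a smaller tolerance, the conclusions of Theorem 3.1 about stalling and running hold for the original bidders in a market without reserve prices. This market can be taken in the smooth limit of Paes Leme et al., in which values have a positive $C^1$ density on a box.

## 4 Qualitative Behavior of Responsive Systems

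Theorem 3.1 gives exact computation with eight bidders. Encode the states of a deterministic finite machine by points of $[a,b]$, and let $F$ send an $\varepsilon$-neighborhood of each code to the code of its successor. Errors then do not accumulate, and every $\tau$-responsive trajectory started at the corresponding $m^\xi$ executes the machine forever. We now turn to behavior that no finite machine can have.

### 4.1 Chaos with eight bidders

Call a round *high* if $m_1$ lies in the upper half of $[a,b]$ throughout it, and *low* if $m_1$ lies in the lower half throughout it.

**Theorem 4.1.** There are an inward market with eight bidders, a tolerance $\tau>0$, and a curve of initial profiles $m^\xi$ with the following properties.

1. Assign to each $m^\xi$ any $\tau$-responsive trajectory starting there, depending continuously on $\xi$, uniformly on bounded time intervals. Then every infinite sequence of high and low rounds occurs for some $\xi$.
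2. Every Lipschitz system $\dot m=f(m)$ on $B$ with $\operatorname{sign}f_i=\operatorname{sign}U_i$ for all $i$ has positive topological entropy.

*Proof.* Rescale $[a,b]$ affinely to $[-1,1]$. Let $F(x)=1$ for $|x|\le3/8$ and $F(x)=-1$ for $|x|\ge5/8$, and interpolate linearly. Apply Theorem 3.1 with $d=1$ and $\varepsilon=1/16$.

*Part 1.* Let $t_k(\xi)$ be the first time at which $\vartheta=2\pi k$, and let $x_k(\xi)$ be the value of $m_1$ at that time. For $\xi'$ near $\xi$, the time $t_k(\xi)$ belongs to round $k$ of the trajectory from $\xi'$. So (2) gives
$$\limsup_{\xi'\to\xi}|x_k(\xi')-x_k(\xi)|\le\varepsilon.\tag{6}$$

Call a closed parameter interval *$k$-full* if $x_k\le-1+\varepsilon$ at one endpoint and $x_k\ge1-\varepsilon$ at the other. The whole parameter interval is $0$-full.

Let $J$ be $k$-full, say with the low value at its left endpoint. Let $[l,h]$ be either $[-3/4,-1/4]$ or $[1/4,3/4]$, and define
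$$\xi_2=\inf\{\xi\in J:x_k(\xi)\ge h\},\qquad \xi_1=\sup\{\xi\in J:\xi\le\xi_2,\ x_k(\xi)\le l\}.$$
By (6), $|x_k(\xi_2)-h|\le\varepsilon$ and $|x_k(\xi_1)-l|\le\varepsilon$. Between $\xi_1$ and $\xi_2$ we have $l<x_k<h$. The values $F(x_k(\xi_1))$ and $F(x_k(\xi_2))$ are $1$ and $-1$ in some order, so by (2) the interval $[\xi_1,\xi_2]$ is $(k+1)$-full.

Choose $[l,h]$ at each step according to the prescribed sequence, and intersect the nested intervals. For a parameter in the intersection, $m_1\ge1/8$ throughout each round prescribed to be high, and $m_1\le-1/8$ throughout each round prescribed to be low.

*Part 2.* The box $B$ is invariant and (R1) is immediate. Condition (R2) holds because $f_i$ is bounded away from zero on the compact set $\{|U_i|\ge\tau\}$. So all trajectories are $\tau$-responsive, and part 1 applies.

Let $\Lambda$ be the closure of the union of the trajectories from the curve. It is compact and positively invariant, and on it the clock avoids the interior of $D$. Hence no trajectory in $\Lambda$ stalls, and $\vartheta\to\infty$ along each of them. By compactness there is a time $T$ within which, from any point of $\Lambda$, the angle gains more than $2\pi$. Thus $t_k\le(k+1)T$.

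Consider two trajectories from part 1 whose sequences differ in some round $k<K$. Suppose they stay within a small constant $\rho<1/4$ of each other on $[0,KT]$. If $\rho$ is small enough, depending only on $D$, their angles differ by less than $\pi/2$ throughout. The time $t_k$ of the first then lies in round $k$ of the second, where the two values of $m_1$ differ by at least $1/4$. This is a contradiction. So there are $2^K$ pairwise $\rho$-separated orbits of length $KT$, and the entropy is at least $(\log2)/T$. ∎

The chaos here is topological. We make no claim about Lyapunov exponents of typical orbits.

### 4.2 Linear regret with four bidders

The *violation* of bidder $i$ at horizon $T$ is $-\int_0^TU_i(m(t))\,dt$. Her *regret* is
$$\max\Big\{\int_0^T V_i(\mu,m_{-i}(t))\,dt:\ \mu\in[a,b],\ \int_0^TU_i(\mu,m_{-i}(t))\,dt\ge0\Big\}-\int_0^TV_i(m(t))\,dt .$$

**Theorem 4.2.** There are a market with four bidders, constants $\tau,c>0$, and a nonempty open set of initial profiles such that, for every $\tau$-responsive trajectory from this set and every $T>0$, some bidder has regret or violation at least $cT$.

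*Proof.* Use the market of Theorem 3.1 with $d=0$. Let $Z$ be the compact set of profiles whose clock is not in the interior of $D$. Trajectories from $\Omega$ stay in $Z$. The set $Z$ contains no equilibrium, because the constant trajectory at an equilibrium is responsive and must stall.

By (4), $U_i=H_i(m_{-i})-\varphi_i(m_i)$ for some function $H_i$, with $\varphi_i$ strictly increasing. Since the market is inward, $H_i$ takes values in $\varphi_i([a,b])$. Only the allocation of the inventory depends on $m$, so $V_i=\Xi_i(\varphi_i(m_i))$, where $\Xi_i'(\varphi_i(r))=1/(r-1)$. Thus $\Xi_i$ is strictly increasing and strictly concave.

Let $\mathbb E$ denote the average over the trajectory on $[0,T]$. Regret and violation per unit time are
$$\Xi_i(\mathbb EH_i)-\mathbb E\,\Xi_i(\varphi_i)\qquad\text{and}\qquad\mathbb E\varphi_i-\mathbb EH_i .$$
These expressions make sense for every probability measure on $Z$. If all of them were at most zero, then
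$$\mathbb E\,\Xi_i(\varphi_i)\ge\Xi_i(\mathbb EH_i)\ge\Xi_i(\mathbb E\varphi_i)\quad\text{for every }i.$$
By the equality case of Jensen's inequality, the measure would be a point mass with $H_i=\varphi_i$ for all $i$. That point would be an equilibrium in $Z$.

So the largest of these expressions is positive for every probability measure on $Z$. It is weakly continuous and the set of such measures is compact, so it is at least some $c>0$. ∎

## 5 Controllers That Overshoot

A controller with strong derivative action or momentum may move far against its slack. We show that such controllers do not restore convergence either, as long as each is time-invariant and works properly when its rivals stand still.

**The market.** There are four bidders, indexed modulo 4, with multipliers in $[2,11]$. For each $i$ there are:

- an item with value $46$ to $i$ and $4$ to $i+2$, and no reserve;
- an item with value $266$ to $i$ and $24$ to $i+1$, and reserve $216$;
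- inventory for $i$ with $\varphi'=1$ on $[4,10]$ and $\varphi'=30$ on the rest of $[2,11]$.

In the terminology of Paes Leme et al., this superposes two repressilators of length two and one of length four. Bidder $i$ always wins the first two items. Put $x_i=m_i-8$ and $\phi(x)=\varphi(8+x)-\varphi(8)$. Then $\phi$ is strictly increasing, $\phi(x)=x$ on $[-4,2]$, and
$$U_i=-\phi(x_i)-4x_{i+2}-24\,(x_{i+1}-1)^+.\tag{7}$$

**The controllers.** Bidder $i$ has a finite-dimensional state $s_i$, plays $m_i=h_i(s_i)$, and updates by $\dot s_i=f_i(s_i,m_{-i})$. The maps $h_i$ and $f_i$ are locally Lipschitz and may be designed with full knowledge of the market. The update depends on $m_{-i}$ only through her *view*: what she would win and pay, item by item, at each multiplier in $[2,11]$.

The controller is *sound* at an equilibrium $m^*$ if it has a state $s_i^*$ with $h_i(s_i^*)=m_i^*$ and $f_i(s_i^*,m^*_{-i})=0$ such that:

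- $f_i$ and $h_i$ are $C^1$ nearby, and all eigenvalues of $A_i=\partial_{s_i}f_i(s_i^*,m^*_{-i})$ have negative real part;
- near $(s_i^*,m_{-i}^*)$, the equation $f_i=0$ implies $U_i=0$.

So a sound controller locally finds its target against frozen rivals. This covers PID controllers with filtered proportional and derivative terms, at any gains for which the single loop is exponentially stable.

**Theorem 5.1.** The market above has the unique equilibrium $m^*=(8,8,8,8)$. For any four controllers that are sound at $m^*$, the linearization at the joint rest state $s^*$ has a positive real eigenvalue. In particular, the initial states that converge to $s^*$ form a set of measure zero.

*Proof. Uniqueness.* We have $U_i\ge4$ when $m_i=2$, so every equilibrium has all $x_i>-6$. By (7), not all $x_i$ are positive. If some coordinate is positive, we may therefore rotate the indices so that $x_1>0\ge x_2$.

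Then $U_1=0$ gives $x_3=-\phi(x_1)/4<0$. If $x_1\le2$, then $x_3=-x_1/4$ and $U_3\le x_1/4-4x_1<0$. So $x_1>2$. Now $U_4=0$ gives $\phi(x_4)=-4x_2-24(x_1-1)<0$, and $U_2=0$ gives $\phi(x_2)=-4x_4>0$. This contradicts $x_2\le0$. Hence all $x_i\le0$, and (7) forces $x=0$.

*Instability.* Near $m^*$, the items of the second kind are priced by their reserves, and their low-value bidders cannot win them at any multiplier. So the view of bidder $i$ depends only on $m_{i+2}$. Bidders 1 and 3 therefore form a closed subsystem, whose linearization in deviations from $s^*$ is
$$\dot s_1=A_1s_1+b_1c_3^\top s_3,\qquad \dot s_3=A_3s_3+b_3c_1^\top s_1,$$
where $c_i=\nabla h_i$ and $b_i=\partial f_i/\partial m_{i+2}$.

For $\lambda\ge0$ put $K_i(\lambda)=c_i^\top(\lambda I-A_i)^{-1}b_i$. By the implicit function theorem, $K_i(0)$ is the derivative of bidder $i$'s resting multiplier with respect to $m_{i+2}$. Soundness and (7) give $K_i(0)=-4$. The characteristic polynomial of the subsystem is
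$$\det(\lambda I-A_1)\,\det(\lambda I-A_3)\,\big(1-K_1(\lambda)K_3(\lambda)\big).$$
The last factor is continuous on $[0,\infty)$, equals $-15$ at $0$, and tends to $1$ at infinity. So it has a positive root, which is an eigenvalue of the full linearization.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the orbits that remain near $s^*$ lie in a manifold of positive codimension. The flow maps are locally bi-Lipschitz, so the preimages of this manifold at integer times are null, and so is their union. ∎

Our results do not cover algorithms that are neither responsive nor sound, such as random search. Some restriction is unavoidable, since bidders who are told an equilibrium can simply play it.

## Appendix A Proof of Lemma 2.2

We treat periods with $U_i\ge\tau$. The other sign is symmetric. During such a period $m_i<b$, because the market is inward.

In part 1, $\dot m_i\ge\gamma(t)g(\tau)$ during the period. This gives (R1), and it gives (R2) because $m_i$ is bounded.

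In part 2, $I$ is nondecreasing during the period. Clipping is monotone and 1-Lipschitz, so $m_i$ drops by at most $\tau$. If the period never ended, then $I\to\infty$ and $m_i$ would reach $b$.

For part 3, let $K$ bound $|U_i|$ and $|\zeta_t|$. Let $\mathcal E_s$ be the event that
$$\sum_{r=s}^t\gamma_r(\tau/2\pm\zeta_r)\le-\tau/2$$
for some $t\ge s$ and one of the two signs. Put $\ell=\tau/(K^2\gamma_s)$. By Hoeffding's lemma, $\exp\big(-\ell\sum_{r=s}^t\gamma_r(\tau/2\pm\zeta_r)\big)$ is a supermartingale. Ville's inequality gives
$$\Pr[\mathcal E_s]\le2\exp\big(-\tau^2/(2K^2\gamma_s)\big).$$
This is summable because $\gamma_s\log s\to0$, and the sum tends to zero when the steps are scaled down.

Suppose that from some time on no $\mathcal E_s$ occurs and each step moves $m_i$ by at most $\tau/4$. The complete steps inside a period with $U_i\ge\tau$ are not clipped at $b$, so together they change $m_i$ by at least $(\tau/2)\sum\gamma_r-\tau/2$. The two partial steps at the ends lose at most another $\tau/2$. This gives (R1), and (R2) follows from $\sum\gamma_r=\infty$. ∎

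## Appendix B Proof of Lemma 3.3

Let bidder $i$ belong to pair $j$. View functions on balanced profiles as functions of $z$. Let $\mathcal K\subset C([-1,1]^N)$ be the closure of the set of functions $P+h(z_j)$. It is a closed convex cone, and it contains every integral of price functions against a finite nonnegative measure with finite first moments. Let $\mathcal L=\mathcal K\cap(-\mathcal K)$, which is a closed subspace.

We show by induction on $|S|$ that $\mathcal L$ contains all polynomials in $(z_l)_{l\in S}$. The lemma then follows from the Stone–Weierstrass theorem. The claim holds by definition for $S\subseteq\{j\}$, so assume that $S$ contains some $k\ne j$.

For each $l\in S$, choose a bidder other than $i$ from pair $l$, and call her multiplier $\mu_l$. Then $s_l=\mu_l^2$ is a nonconstant affine function of $z_l$. For positive integers $\alpha=(\alpha_l)_{l\in S}$, take independent values with $\Pr[v_l>t]=t^{-2\alpha_l}$ for $t\ge1$. The function
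$$P_\alpha=\mathbb E\max\big(b,\max_{l\in S}\mu_lv_l\big)=b+\int_b^\infty\Big(1-\prod_{l\in S}\big(1-s_l^{\alpha_l}t^{-2\alpha_l}\big)\Big)\,dt$$
belongs to $\mathcal K$. Expanding the product and using the induction hypothesis gives
$$P_\alpha\equiv c_\alpha\prod_{l\in S}s_l^{\alpha_l}\pmod{\mathcal L},\qquad c_\alpha\ne0.\tag{8}$$

For $\alpha=\mathbf 1$, this gives $P_{\mathbf 1}\equiv c\prod_{l\in S}z_l$ for some $c\neq 0$. Choosing the other bidder of pair $k$ replaces $c$ by $-c$. Hence $P_{\mathbf 1}\in\mathcal L$.

For general $\alpha$, the density $2\alpha_lt^{-2\alpha_l-1}$ is at most $\alpha_l$ times the density $2t^{-3}$ on $t\ge1$. So $(\prod_l\alpha_l)P_{\mathbf 1}-P_\alpha$ is an integral of price functions against a nonnegative measure, and it lies in $\mathcal K$. Since $P_{\mathbf 1}\in\mathcal L$, we get $-P_\alpha\in\mathcal K$, and so $P_\alpha\in\mathcal L$.

By (8), $\mathcal L$ contains every monomial in the $s_l$ that involves all of $S$. The remaining monomials are covered by the induction hypothesis. ∎

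## Appendix C Proof of Proposition 3.5

Add bidders $0$ and $0'$. Replace every reserve $r$ by a value $r/2$ for bidder $0$. Let $Q$ be the square of radius $\rho$ around $(m_0,m_{0'})=(2,2)$. On $B\times Q$ the effective reserves change by a factor $1+O(\rho)$. For small $\rho$, items that were always won still are, and the slacks of the original bidders change by at most $\tau/4$.

Now add a mass $M$ of items valued only by $0$ and $0'$, with independent values uniform on $[0,1]$. With $t=m_{0'}/m_0$, a unit mass gives bidder $0$ the slack
$$\frac{2m_0-m_0^2}{6m_{0'}}\quad\text{if }t\ge1,\qquad \frac12-\frac{t^2}6-m_{0'}\Big(\frac12-\frac t3\Big)\quad\text{if }t\le1.$$
Both expressions equal $-(m_0-2)/6+O(\rho^2)$ on $Q$, and the same holds for $0'$ by symmetry.

The slack that bidder $0$ obtains from the other items is bounded. So for small $\rho$ and large $M$, whenever a new bidder is at distance between $\rho/2$ and $\rho$ from $2$, her slack on $B\times Q$ has magnitude at least $1$ and points towards $2$. Take a tolerance $\tau'<\min(\rho/2,\tau/4,1/2)$. By (R1), new bidders who start within $\rho/2$ of $2$ never leave $Q$. A $\tau'$-responsive trajectory of the new market therefore restricts to a $\tau$-responsive trajectory of the original one.

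Finally, approximate the measure of items weakly by measures with positive $C^1$ densities on a fixed box. At each profile in $B\times Q$, ties for the highest bid have measure zero in the market being approximated. So the slacks converge along every convergent sequence of profiles, and hence uniformly on $B\times Q$. The preceding argument survives a uniform error of $\min(\tau/4,1/2)$. ∎
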